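# The Price of Overlap in Stochastic Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic path problems whose episodes overlap: one episode opens in each round, and every open episode advances by one step. When episodes run one after another, regret is known to depend only logarithmically on the expected episode length $H$. We show that with $S\ge3$ states, $A$ actions and an initial state that is never re-entered, overlap adds a term $A^{1/S}H^{1-1/S}$. The number of states thus determines the exponent of the horizon. Our upper and lower bounds match up to logarithmic factors and an additive term depending only on $S$ and $A$. For large $S$, the price is $H$ with no factor of $S$. In contrast, a learner that fixes each episode's policy at its start, as in reinforcement learning with delayed feedback, must pay about $SH$.

## 1 Introduction

Consider an online service that learns from its visitors. Each visit is an episode, and the choices of the service affect both what the visit earns and how long it lasts. Dann, Wei and Zimmert (2023), henceforth DWZ, introduced the *stochastic path* (SP) problem for this situation. They proved a regret bound that is only logarithmic in the length of a visit.

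Their protocol admits a visitor only after the previous one has left. A real service cannot wait. If visits last $H$ steps and one visitor arrives per step, then about $H$ visits are in progress at any time. We ask what this costs.

One might guess a price of $H$, since that many visitors are admitted before a typical one leaves. One might also guess that there is no price, since every transition is observed immediately. In general the answer lies strictly between these guesses. Our contributions are as follows.

1. We show that the VI-SP algorithm of DWZ, with its tables shared among the open episodes, pays at most $\tilde O(SH)$ for overlap.
2. We show that every learner pays $\Omega(A^{1/S}H^{1-1/S})$, even with non-negative rewards. So a logarithmic dependence on the horizon is impossible.
3. We give a matching upper bound. With few states, it extrapolates from the rare episodes that move unusually fast. With many states, it explores the whole problem within polylogarithmically many episode lengths, by redirecting episodes that are under way.
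4. We show that redirecting is necessary. Without it, the price is $\tilde\Omega(SH)$.

**Table 1.** Regret over $K$ episodes, up to logarithmic factors. Lower bounds are for large $K$, and $q\le\lceil\log_2S\rceil$ is a free integer. Section 2 has the definitions.

| Episodes | Learner | Regret | Reference |
|---|---|---|---|
| sequential | VI-SP | $R\sqrt{SAK}+S^2A$ | DWZ |
| overlapping | VI-SP | $R\sqrt{SAK}+S^2A+SH$ | Theorem 1 |
| overlapping | any | $\sqrt{SAK}+A^{1/S}H^{1-1/S}$ **(lower bound)** | Theorem 3 |
| overlapping | Algorithm 3 | $R\sqrt{SAK}+S^2A+S^4A^{1/S}H^{1-1/S}$ | Theorem 7 |
| overlapping | Algorithm 4 | $R\sqrt{SAK}+S^{q+27}A+S^{2/q}H$ | Theorem 8 |
| overlapping | any committed | $SH$ **(lower bound)** | Theorem 10 |

**Related work.** Horizon-free and nearly horizon-free bounds are known for finite-horizon problems (Wang et al., 2020; Zhang, Ji and Du, 2021, 2022; Zhou et al., 2026) and for stochastic shortest paths (Tarbouriech et al., 2021; Chen et al., 2021). All of them use sequential episodes.

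In the delayed-feedback model (Joulani et al., 2013; Lancewicki et al., 2022; Howson et al., 2023; Kulkarni et al., 2026), a policy is chosen for a whole episode and its outcome is reported later. For stochastic MDPs, Howson et al. pay the expected delay multiplied by factors of $S$, $A$ and the horizon. Here the delay comes from the dynamics, and unfinished episodes can be observed and steered.

Silver et al. (2013) proposed learning from unfinished customer interactions and studied it empirically. Guo and Brunskill (2015) and Dimakopoulou and Van Roy (2018) study teams of concurrent agents. Zhang, Jiang, Zhou and Ji (2022) study batches of episodes. We know of no earlier minimax rate for a stream of overlapping episodes in a stochastic environment.

## 2 Preliminaries

An SP problem has a set $\mathcal S$ of $S\ge3$ states, $A\ge2$ actions, an initial state $s_{\rm init}$ and a terminal state $g\notin\mathcal S$. The reward $r(s,a)\in\mathbb R$ is known, and the kernel $P$ is unknown. An episode starts at $s_{\rm init}$ and ends on reaching $g$. Write $\tau$ for its length and $G$ for its total reward. With suprema over history-dependent policies, define as in DWZ

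$$R^2=\sup_\pi\mathbb E^\pi_{s_{\rm init}}[G^2],\qquad R_{\max}^2=\max_s\sup_\pi\mathbb E^\pi_s[G^2],\qquad T_{\max}=\max_s\sup_\pi\mathbb E_s^\pi[\tau].$$

**Assumption 1.** We have $T_{\max}\le H$ for a known integer $H\ge8$, and $R_{\max}\le1$. No transition leads to $s_{\rm init}$.

The condition $R_{\max}\le1$ fixes the unit of reward. If a different upper bound on $R_{\max}$ is known, we rescale. The last condition can always be met by adding a copy of $s_{\rm init}$, which replaces $S$ by $S+1$.

Let $V^\star,Q^\star\in[-1,1]$ be the optimal value functions, and let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. Let $\Pi^{\rm SD}$ be the set of stationary deterministic policies. It contains an optimal policy for every discounted problem, and for every total-reward problem with $T_{\max}<\infty$ (Puterman, 1994).

### 2.1 Learning Protocol

In round $t$, episode $t$ opens if $t\le K$. Then each open episode makes one step, in order of arrival. The learner sees every transition as it happens and may base each action on everything seen so far. It knows $K$.

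Let $G_k$ be the total reward of episode $k$, and let $Z_k$ be the sum of $\Delta$ along that episode. The regret is

$$\mathrm{Reg}_K=KV^\star(s_{\rm init})-\mathbb E\sum_{k=1}^KG_k=\mathbb E\sum_{k=1}^KZ_k .$$

Given the random seeds of the learner and of all other episodes, each episode follows a history-dependent policy. So the bounds $R$, $R_{\max}$ and $H$ apply to each episode.

### 2.2 Notation

Put $\iota=\lceil C\ln(SAKH)\rceil$ for a large absolute constant $C$, and $L=2H\iota$. The notation $\tilde O$ hides powers of $\iota$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-\Omega(\iota)}\mathrm{poly}(S,A,K,H,\iota)$. For large $C$ this is at most $(KH)^{-2}$.

We write $z$ for a state-action pair and $\mathbb V(p,v)$ for the variance of $v$ under $p$. The squared Hellinger distance is $\mathsf h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Let $\rho(s)$ be the largest probability, over policies, that an episode visits $s$.

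## 3 An Algorithm for Overlapping Episodes

Our algorithms reserve a fixed set of episodes, called *scouts*, for exploration. The other episodes are *regular* and run Algorithm 1. This is VI-SP with one addition: it accepts upper bounds on $V^\star$, called *caps*, computed from the scouts' data.

> **Algorithm 1: VI-SP with shared tables**
>
> Fix large constants $c_1,c_2$ with $c_2\ge2c_1^2$. Initialize $Q(s,a)=V(s)=1$ and $V(g)=0$.
>
> When a regular episode is due to move from $s$:
> 1. Play $a\in\arg\max_aQ(s,a)$ and observe the next state.
> 2. Let $n$ be the number of regular transitions seen from $(s,a)$, and $\bar P$ their empirical law. Put $b=\max\{c_1\sqrt{\mathbb V(\bar P,V)\iota/n},\,c_2\iota/n\}$.
> 3. Set $Q(s,a)\leftarrow\min\{Q(s,a),\,r(s,a)+\bar PV+b\}$ and $V(s)\leftarrow\max_aQ(s,a)$.
>
> When a cap $\bar V$ arrives at the start of a round, set $Q(s,a)\leftarrow\min\{Q(s,a),\bar V(s)\}$ for all $(s,a)$, and recompute $V$.

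**Theorem 1.** Without scouts or caps, Algorithm 1 has $\mathrm{Reg}_K=\tilde O(R\sqrt{SAK}+S^2A+SH)$.

This follows from a lemma that underlies all our upper bounds. Let $V^t$ be the table at the start of round $t$, after any cap. Define its *width* by

$$w_t=\sum_s\rho(s)\big(V^t(s)-V^\star(s)\big).$$

**Lemma 2.** Let $X\ge1$, and let there be at most $X$ scouts. Suppose that w.h.p. every cap is at least $V^\star$ and $w_t\le X/\min\{t,L\}$ for all $X<t\le K$. Then $\mathrm{Reg}_K=\tilde O(R\sqrt{SAK}+S^2A+X)$.

Since $w_t\le2S$, Theorem 1 is the case $X=2SL$. Lemma 2 is proved in Appendix A.

*Proof sketch.* The sequential analysis telescopes $V-V^\star$ along an episode. With overlap, other episodes may lower $V(s)$ while this one sits at $s$. Each decrease is then charged to every episode at $s$, and there are at most about $\rho(s)\min\{t,L\}$ of them. ∎

### 3.1 Lower bound

**Theorem 3.** Let $K\ge SA$. For every learner there is an instance with rewards in $[0,1]$ that satisfies Assumption 1 and has

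$$\mathrm{Reg}_K=\Omega\Big(\sqrt{SAK}+\min\{K,\,A^{1/S}H^{1-1/S}\}\Big).$$

The proof is in Appendix D. Each episode must decide at once whether to enter a chain of $S-1$ slow states. The right decision depends on the exit rates of the $A$ actions at the last state. By round $t\le H$, only about $t(t/H)^{S-1}$ episodes have crossed the chain. The learner remains uninformed until this number reaches $A$.

## 4 Problems with Few States

### 4.1 Alarms and surveys

The scouts keep their own data set, consisting of the transitions made during the *runs* defined below. Let $n(z)$ be its counts and $\hat P$ its empirical kernel, with $\hat P_z$ arbitrary if $n(z)=0$. Put $c(z)=\min\{1,S\iota/n(z)\}$.

Call a kernel $P'$ *plausible* if $\mathsf h^2(\hat P_z,P'_z)\le2c(z)$ for all $z$. W.h.p., $P$ is plausible at all times (Lemma 11). The cap we use is

$$\bar V(s)=\sup\{V^\star_{P'}(s):P'\text{ is plausible and satisfies Assumption 1}\},\tag{1}$$

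with $\bar V(s)=1$ if there is no such $P'$.

To measure uncertainty, suppose that each step at $z$ independently sets off an *alarm* with probability $c(z)$. Let $u^\pi_\ell(s)$ be the probability, under $P$, of an alarm in the first $\ell$ steps of $\pi$ from $s$. Let $\hat u^\pi_\ell(s)$ be the same probability under $\hat P$. Put $u(s)=\sup_\pi u^\pi_\infty(s)$; the supremum is attained in $\Pi^{\rm SD}$. The true alarm probabilities can only decrease as data accumulate.

**Lemma 4.** If $P$ is plausible, then $\bar V\ge V^\star$. Once this cap is applied, $w_t\le37S\sqrt{u(s_{\rm init})}$.

The next procedure lowers the alarm probabilities in few stages. It uses random sampling in the manner of Clarkson (1995). Like the trajectory synthesis of Wang et al. (2020), it lets data from some policies account for others. Let $C_0=674$.

> **Algorithm 2: Survey of state $s$, with range $\ell$, accuracy $\epsilon$ and size $M$**
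>
> Start with $\Pi=\Pi^{\rm SD}$. The survey is *complete* when $\Pi$ is empty. One *service* has two parts:
> 1. Each of $M$ scouts standing at $s$ draws an independent uniform policy from $\Pi$ and follows it for $\ell$ steps, or until $g$. This is a *run*.
> 2. When the runs have ended, delete from $\Pi$ every $\pi$ with $\hat u_\ell^\pi(s)\le\epsilon/C_0$.

**Lemma 5.** Let $M\ge4C_0^2S^2A\iota/\epsilon$. W.h.p., the survey is complete after at most $J=2S\iota$ services, and from then on $u^\pi_\ell(s)\le\epsilon$ for every $\pi\in\Pi^{\rm SD}$.

### 4.2 Algorithm that extrapolates from early steps

The chain in Theorem 3 is essentially the slowest way in which $S$ states can reveal information.

**Lemma 6.** For every $\pi\in\Pi^{\rm SD}$ and every integer $\ell\ge1$,
$$u_\infty^\pi(s_{\rm init})\le(1+H/\ell)^{S-1}\,u^\pi_{S\ell}(s_{\rm init}).$$

So a survey whose range is far below $H$ already yields a useful cap.

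> **Algorithm 3**
>
> Let $\ell_0=\lceil2A^{1/S}H^{1-1/S}\rceil$. Alongside Algorithm 1, run phases $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ while $\ell\le H$.
>
> Phase $\ell$ is a new survey of $s_{\rm init}$ with range $S\ell$, size $\ell_0$ and accuracy $4C_0^2S^2A\iota/\ell_0$. It is allotted $J$ services of $2S\ell$ rounds each. The first $\ell_0$ episodes to open in a service are its scouts. At the end of the phase, supply the cap (1).

Here and below, a scout with no assigned task acts arbitrarily.

**Theorem 7.** Algorithm 3 has $\mathrm{Reg}_K=\tilde O(R\sqrt{SAK}+S^2A+S^4A^{1/S}H^{1-1/S})$.

The proofs for this section are in Appendix B. When $S\le\log_2H$, the factor $S^4$ is polylogarithmic, so the price matches Theorem 3.

## 5 Problems with Many States

### 5.1 Algorithm that redirects open episodes

When $S>\log_2H$, we have $H^{1-1/S}\ge H/2$, and the task is to remove the factor $S$ from Theorem 1. The difficulty is that discoveries may have to be made in sequence. If each one requires new scouts to travel from $s_{\rm init}$, then $S$ discoveries take $SH$ rounds.

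We redirect scouts that are already near the frontier. A scout does not know which states will later prove useful, so it guesses. Each guess costs a factor $S$ in its chance of arriving. We limit every scout to $q$ guesses by arranging routes like the digits of a counter, as in the logarithmic method of Bentley and Saxe (1980). Each leg of a route is a policy cover in the sense of Du et al. (2019).

Fix an integer $1\le q\le\lceil\log_2S\rceil$ and set

$$D=SJ,\quad\beta=\lceil D^{1/q}\rceil,\quad\alpha=\frac1{DS^3},\quad\epsilon=\Big(\frac{\alpha}{104qSD}\Big)^2,$$
$$M=\lceil4C_0^2S^2A\iota/\epsilon\rceil,\quad\ell=\lceil\max\{L/D,\,2MS^q/\alpha\}\rceil,\quad X_0=(q\beta+2\iota+2)D\ell .$$

Every state has one survey, with range $\ell\iota$, accuracy $\epsilon$ and size $M$. The *age* of an episode is the number of rounds since it opened. A finished episode is regarded as staying at $g$. *Depth* $j$ means age $j\ell$.

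Depths are closed in increasing order. When depth $j$ closes, we record the set $\mathcal C_j$ of states whose surveys are complete, and the current empirical kernel $\hat P^{(j)}$.

**Legs.** Suppose that depths $x,\dots,x'-1$ are closed. Let $\mathcal E_{x,x',y}$ be the event of being in $\mathcal C_i$ at each depth $i=x,\dots,x'-1$ and at state $y$ at depth $x'$. Consider the model that uses $\hat P^{(i)}$ between depths $i$ and $i+1$. Let $\pi_{x,x',y}$ maximize the probability of $\mathcal E_{x,x',y}$ in this model, from every state at depth $x$.

**Routes.** The *checkpoints* of $j<D$ are the distinct numbers $\beta^i\lfloor j/\beta^i\rfloor$ for $0\le i\le q$. They include $0$ and $j$. On *route $j$*, a scout at a checkpoint $x<j$ draws $y\in\mathcal S$ uniformly and follows $\pi_{x,x',y}$ to the next checkpoint $x'$.

Let $j^-$ be the last checkpoint of $j$ below $j$, with $0^-=0$. Then $j-1$ and $j$ have the same checkpoints up to and including $j^-$. So their routes agree up to that depth.

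> **Algorithm 4**
>
> The first $X_0$ episodes are scouts. For $j=0,\dots,D-1$:
> 1. Put all scouts of age at most $j^-\ell$, and all future scouts, on route $j$. Release the older scouts. Wait $(j-j^-)\ell$ rounds.
> 2. Hold a *slot*. In each of the next $\ell$ rounds, one scout reaches depth $j$. At each state with an incomplete survey, the first $M$ of these scouts to arrive there make runs. Wait $\ell\iota$ more rounds. Each such state that received $M$ scouts has had a service.
> 3. If there was a service, repeat step 2. Otherwise close depth $j$.
>
> In round $X_0+1$, supply the cap (1). All later episodes run Algorithm 1.

**Theorem 8.** Algorithm 4 has $\mathrm{Reg}_K=\tilde O(R\sqrt{SAK}+S^{2/q}H+S^{q+27}A)$.

The proof is in Appendix C. We have not optimized the exponent 27.

**Corollary 9.** For $K\ge SA$, the minimax regret under Assumption 1 is $\Omega(\Gamma)$ and $\tilde O(\Gamma+AS^{O(\log S)})$, where
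$$\Gamma=\sqrt{SAK}+\min\{K,\,A^{1/S}H^{1-1/S}\}.$$

*Proof.* The lower bound is Theorem 3. Regret never exceeds $2K$. If $S\le\log_2H$, use Theorem 7. Otherwise use Theorem 8 with $q=\lceil\log_2S\rceil$, so that $S^{2/q}H\le4H\le8H^{1-1/S}$. ∎

### 5.2 Lower bound for algorithms that commit

Call a learner *committed* if it fixes each episode's policy when that episode opens. The policy may depend on the episode's own history, and the learner still sees all transitions immediately.

**Theorem 10.** Let $6\log_2H\le S\le H/2$. For every committed learner there is an instance with rewards in $[0,1]$ that satisfies Assumption 1 and has $\mathrm{Reg}_K=\Omega(\min\{K,\,SH/\ln H\})$.

The proof, in Appendix D, adapts the combination-lock argument for batched learning of Zhang, Jiang, Zhou and Ji (2022).

## 6 Conclusions and Open Problems

Nearly horizon-free regret for stochastic paths depends on being able to wait for each episode to end. With overlap, the price is $A^{1/S}H^{1-1/S}$, and attaining it for large $S$ requires steering open episodes.

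Three gaps remain. First, the additive term in Corollary 9 is quasi-polynomial in $S$. Theorem 8 makes it polynomial at the cost of an arbitrarily small power of $S$ in front of $H$, and we do not know whether this trade-off is necessary. Second, surveys enumerate policies and (1) optimizes over kernels, so only Theorem 1 comes with an efficient algorithm. Third, if the initial state can be re-entered, our results place the exponent of $H$ between $1-1/S$ and $1-1/(S+1)$ without determining it.

## Appendix A Upper Bound for Shared Tables

We prove Lemma 2. Each episode has regret at most 2, so the scouts and the first $X$ episodes contribute at most $4X$. Let $\mathcal K$ be the set of remaining episodes, and $Z=\sum_{k\in\mathcal K}Z_k$. Let $\mathcal G$ be the intersection of the events in Lemmas 2 and 11.

### A.1 Optimism and regret decomposition

For $c_2\ge2c_1^2$, the map
$$v\mapsto\bar Pv+\max\{c_1\sqrt{\mathbb V(\bar P,v)\iota/n},\,c_2\iota/n\}$$
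is non-decreasing in each coordinate on $\{\|v\|_\infty\le1\}$ (Zhang, Ji and Du, 2021; DWZ, Appendix A.1). By Lemma 11(b), its value at $V^\star$ is at least $P_zV^\star$. Caps are at least $V^\star$. By induction, $Q^\star\le Q\le1$ throughout on $\mathcal G$.

Consider a regular step at $z=(s,a)$, and let $F=\max\{V-V^\star,0\}\in[0,2]$ just before it. On $\mathcal G$ we have $F=V-V^\star$.

Let $v$ be any function whose values lie in an interval of length 2. Lemma 11(a) and the inequality $\bar p\le2p+2(\sqrt{\bar p}-\sqrt p)^2$ give
$$\mathbb V(\bar P,v)\le\bar P(v-P_zv)^2\le2\mathbb V(P_z,v)+8S\iota/n.$$
By Cauchy–Schwarz,
$$|(\bar P-P_z)v|\le\mathsf h(\bar P,P_z)\sqrt{2(\bar P+P_z)(v-P_zv)^2}=O\Big(\sqrt{\mathbb V(P_z,v)S\iota/n}+S\iota/n\Big).$$
Apply the second bound to $F$, Lemma 11(b) to $V^\star$, and the first bound to the empirical variances. For any $\eta>0$, AM–GM then gives
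$$(\bar P-P_z)V+b\le\eta\,\mathbb V(P_z,V^\star)+\tfrac15\mathbb V(P_z,F)+O\big((S+1/\eta)\iota/n\big).$$

Let $\delta Q\ge0$ be the decrease of $Q(z)$ in this step. The action is greedy, so $V(s)\le r(z)+\bar PV+b+\delta Q$. Subtracting $Q^\star(z)$ yields
$$\Delta(z)\le P_zF-F(s)+\tfrac15\mathbb V(P_z,F)+e,\tag{2}$$
where $e=\eta\,\mathbb V(P_z,V^\star)+O((S+1/\eta)\iota/n)+\delta Q\ge0$.

We absorb the variance of $F$ with a quadratic potential; Lee and Oh (2025) use a similar device. Put $\Phi=F+F^2\in[0,6]$. Multiply (2) by $1+2F(s)\in[1,5]$ and use
$$(1+2F(s))(P_zF-F(s))=P_z\Phi-\Phi(s)-P_z(F-F(s))^2.$$
Since $P_z(F-F(s))^2\ge\mathbb V(P_z,F)$, we obtain
$$\Delta(z)\le P_z\Phi-\Phi(s)+5e.\tag{3}$$

Let $Y$ be the sum of $P_z\Phi-\Phi(s')$ over all steps of episodes in $\mathcal K$, where $s'$ is the next state. Along one episode, the terms $\Phi(s')-\Phi(s)$ telescope, except for decreases of $\Phi$ at the current state between consecutive steps. On $\mathcal G$, episode $k$ ends before round $k+L$. Let $I_k(s)$ indicate that it visits $s$. Summing (3) gives, on $\mathcal G$,
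$$Z\le Y+5\sum e+5W,\qquad W=\sum_{k\in\mathcal K}\sum_sI_k(s)\big(V^k(s)-V^{k+L}(s)\big).\tag{4}$$

### A.2 Bounding the effect of overlap

Partition the integers in $(X,K]$ using the short intervals $(2^i,\min\{2^{i+1},L\}]$ and the long intervals $(jL,(j+1)L]$, $j\ge1$.

A short piece with first element $t$ has length at most $t\le L$. By Lemma 11(d), it contributes at most $2tw_t+2S\iota\le2X+2S\iota$ to $W$.

The long piece with index $j$ and first element $t_j$ contributes at most
$$\sum_s(2L\rho(s)+\iota)\big(V^{t_j}(s)-V^{(j+2)L+1}(s)\big).$$
These terms telescope separately over even and odd $j$. Let $t>L$ be the first element of the first long piece. Their total is at most $4Lw_t+4S\iota\le4X+4S\iota$. Hence $W=\tilde O(X+S)$ on $\mathcal G$.

### A.3 Bounding the regret

At any step, the expected sum of the current and future gaps of an episode is at most 2. Expanding the square gives $\mathbb EZ_k^2\le4\mathbb EZ_k\le8$.

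As observed by DWZ, the martingale differences $V^\star(s')-P_zV^\star$ of episode $k$ sum to $G_k+Z_k-V^\star(s_{\rm init})$. Therefore
$$\mathbb E\sum_{\text{steps of }k}\mathbb V(P_z,V^\star)\le6R^2+12\,\mathbb EZ_k.$$

On $\mathcal G$ we have $\sum\delta Q\le2SA$ and $\sum1/n=O(SA\iota)$. Also $\mathbb EY=0$, $\mathbb EY^2\le36KH$ and $\mathbb EZ^2\le8K^2$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(1)$ to the expectations of $Y$ and $Z$. So (4) gives
$$\mathbb EZ\le5\eta(6R^2K+12\,\mathbb EZ)+\tilde O(SA/\eta+S^2A+X).$$
Taking $\eta=\min\{1/120,\sqrt{SA/K}/R\}$ finishes the proof. ∎

## Appendix B Upper Bound for Few States

**Proof of Lemma 4.** The true kernel takes part in (1), so $\bar V\ge V^\star$. Let $P'$ take part in (1), and let $\pi$ be optimal for $P'$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the trajectory of $\pi$ from $s$ under the two kernels. By Cauchy–Schwarz and Lemma 12,
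$$V^\star_{P'}(s)-V^\star(s)\le\mathbb E'G-\mathbb EG\le\mathsf h(\mathbb P,\mathbb P')\sqrt{2\mathbb E'G^2+2\mathbb EG^2}\le37\sqrt{u(s)}.$$
A policy may first try to reach $s$ and then try to set off the alarm, so $\rho(s)u(s)\le u(s_{\rm init})$. Multiply the display by $\rho(s)\le\sqrt{\rho(s)}$ and sum over $s$. ∎

**Proof of Lemma 5.** While $P$ is plausible, Lemma 12 shows that $u^\pi_\ell(s)$ and $\hat u^\pi_\ell(s)$ are within a factor $C_0$ of each other. So every deleted policy has $u^\pi_\ell(s)\le\epsilon$, and every policy with $u^\pi_\ell(s)\le\epsilon/C_0^2$ is deleted.

Condition on the past of a service. Let $x_1,\dots,x_M$ be the visit counts of its runs, and $N=\sum_{i\ge1}x_i$. Let $x_0$ be the counts of one more independent run, used only in the analysis. Given its path, and with the data available after the service, its alarm probability is at most
$$\sum_z\min\Big\{1,\frac{S\iota\,x_0(z)}{N(z)}\Big\}\le2S\iota\sum_z\frac{x_0(z)}{x_0(z)+N(z)},$$
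where $0/0=0$. By exchangeability, each fraction on the right has mean at most $1/(M+1)$.

So the average of $u^\pi_\ell(s)$ over $\Pi$ has expectation at most $2S^2A\iota/M\le\epsilon/(2C_0^2)$. By Markov's inequality, the expected fraction of $\Pi$ with $u_\ell^\pi(s)>\epsilon/C_0^2$ is at most $1/2$. Iterating, the probability that $P$ stays plausible and $\Pi$ is nonempty after $J$ services is at most $A^S2^{-J}\le2^{-\iota}$. ∎

**Proof of Lemma 6.** We use loop erasure (Lawler and Limic, 2010). Li et al. (2021) prove related comparisons between different horizons.

Give the edge $s\to s'$ the weight $(1-c(s,\pi(s)))P_{s,\pi(s)}(s')$. Give a walk in $\mathcal S$ the product of its edge weights, times $c(s,\pi(s))$ for its last state $s$. Then $u^\pi_\infty(s_{\rm init})$ is the total weight of walks from $s_{\rm init}$. Likewise $u^\pi_{S\ell}(s_{\rm init})$ is the total weight of those with at most $S\ell$ vertices.

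Cut a walk at its last visit to $y_1=s_{\rm init}$. Call the next state $y_2$, cut at the last visit to $y_2$, and continue. This identifies walks bijectively with sequences of distinct states $y_1,\dots,y_m$, together with a closed walk at each $y_i$ that avoids $y_1,\dots,y_{i-1}$. The weight factorizes accordingly.

Fix $y_1,\dots,y_m$. Let $\gamma_i$ be the total edge weight of the allowed closed walks at $y_i$, and $\gamma'_i$ that of those with fewer than $\ell$ edges. Assumption 1 gives $\gamma_1=\gamma'_1=1$.

For $i\ge2$, $\gamma_i$ is the expected number of visits to $y_i$ by a killed chain started there. Its expected lifetime is at most $H$. Apply the strong Markov property at the first visit in the time window $[j\ell,(j+1)\ell)$. This window contributes at most $\gamma'_i\Pr(\text{alive at time }j\ell)$. Summing over $j$ gives $\gamma_i\le(1+H/\ell)\gamma'_i$.

A walk whose closed walks all have fewer than $\ell$ edges has at most $S\ell$ vertices. Summing over $y_1,\dots,y_m$ proves the lemma. ∎

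**Proof of Theorem 7.** If $\ell_0>H$, use Theorem 1. Otherwise note that $A(2H)^{S-1}\le\ell_0^S$. By Lemmas 5 and 6, w.h.p. after phase $\ell$,
$$u(s_{\rm init})\le\Big(\frac{2H}\ell\Big)^{S-1}\frac{4C_0^2S^2A\iota}{\ell_0}\le4C_0^2S^2\iota\Big(\frac{\ell_0}\ell\Big)^{S-1}\le4C_0^2S^2\iota\Big(\frac{\ell_0}\ell\Big)^2.$$
The last step uses $S\ge3$. By Lemma 4, the width is then $O(S^2\sqrt\iota\,\ell_0/\ell)$.

Phase $\ell$ ends by round $4SJ\ell$. So for $4SJ\ell_0<t\le K$, the last finished phase has $\ell\ge\min\{t/(8SJ),H/2\}$. Hence
$$w_t=O\big(S^4\iota^{3/2}\ell_0/\min\{t,L\}\big).$$
There are $O(J\ell_0\iota)$ scouts. Apply Lemma 2 with $X=O(S^4\iota^2\ell_0)$. ∎

## Appendix C Upper Bound for Many States

**Proof of Theorem 8.** The parameters satisfy $D=\tilde O(S^2)$, $1/\epsilon=\tilde O(S^{16})$, $M=\tilde O(S^{18}A)$ and $D\ell=\tilde O(H+S^{q+25}A)$. Therefore
$$L\le X_0=\tilde O(S^{2/q}H+S^{q+27}A).$$
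We may assume $K>X_0$, since otherwise the regret is at most $2X_0$.

*Step 1: the scouts of a slot are independent samples of the route.* When depth $j-1$ closes, every scout of age at most $(j-1)\ell$ is on route $j-1$. Those of age at most $j^-\ell$ have so far also followed route $j$, so the redirection is valid.

A scout's travel is not recorded. It influences neither the routes nor the schedule until the scout appears in a slot, which happens at most once. So, given the outcomes of earlier slots, the positions of the $\ell$ scouts in a slot are i.i.d. draws from the end of route $j$. Given these positions, the runs at a state are i.i.d., and Lemma 5 applies.

*Step 2: the algorithm finishes in time.* W.h.p., each state needs at most $J$ services. So there are at most $SJ=D$ slots with a service and $D$ closing slots. Together they take at most $2D\ell(\iota+1)$ rounds.

If $j\ge1$ has exactly $i$ trailing zeros in base $\beta$, then $j-j^-\le\beta^{i+1}$. For each $i<q$ there are at most $D/\beta^i$ such $j$. So the waits in step 1 of the algorithm take at most $q\beta D\ell$ rounds. All depths close by round $X_0$.

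*Step 3: a complete survey controls every policy.* Let the survey of $s$ be complete, and let $\sigma$ be the time of the first alarm, with $\sigma=\infty$ if there is none. We compare with stationary policies through discounting, as do Zhang, Ji and Du (2022).

The quantity $\mathbb E_s^\pi(1-1/\ell)^\sigma$ is maximized in $\Pi^{\rm SD}$. There it is at most $\epsilon+e^{-\iota}\le2\epsilon$. Since $(1-1/\ell)^\ell\ge1/4$, every history-dependent policy satisfies
$$u^\pi_\ell(s)\le8\epsilon.\tag{5}$$

By Lemma 12, the $\ell$-step laws of any policy from $s\in\mathcal C_i$ under $P$ and $\hat P^{(i)}$ are within total variation $\sqrt{336\cdot8\epsilon}\le52\sqrt\epsilon$. Couple the two processes one depth at a time. The probability of $\mathcal E_{x,x',y}$ then differs by at most $52D\sqrt\epsilon$ between the model and the truth. So $\pi_{x,x',y}$ is optimal for this event under $P$, up to an error $\zeta=104D\sqrt\epsilon=\alpha/(qS)$.

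*Step 4: routes cover the frontier.* Fix $\pi\in\Pi^{\rm SD}$. Let $f_j(y)$ be its probability of $\mathcal E_{0,j,y}$ from $s_{\rm init}$. For each leg $(x,x')$ of route $j$, let $B_{x,x'}(s,y)$ be its probability of $\mathcal E_{x,x',y}$ from $s$. There are at most $q$ of these matrices. They are substochastic, and $f_j$ is the $s_{\rm init}$ row of their product.

By Step 3, a scout starting that leg at $s$ ends it at $y$ with probability at least $S^{-1}(B_{x,x'}(s,y)-\zeta)_+$. Subtracting $\zeta$ removes mass at most $S\zeta$ from each row. So route $j$ ends at $y$ with probability at least
$$S^{-q}\big(f_j(y)-qS\zeta\big)=S^{-q}\big(f_j(y)-\alpha\big).$$

Recall that $\ell\alpha S^{-q}\ge2M$. By a Chernoff bound, w.h.p. in every slot, each state with arrival probability at least $\alpha S^{-q}$ receives at least $M$ scouts. In the closing slot of depth $j$, no state outside $\mathcal C_j$ does. Therefore
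$$f_j(y)\le2\alpha\quad\text{for all }y\in\mathcal S\setminus\mathcal C_j\text{ and all }\pi\in\Pi^{\rm SD}.\tag{6}$$

*Step 5: conclusion.* An alarm under $\pi$ requires one of three events.

- At some first depth $j<D$, the episode is in $\mathcal S\setminus\mathcal C_j$. By (6), this has probability at most $2\alpha DS$.
- For some $j<D$, the episode is in $\mathcal C_j$ at depth $j$ and an alarm occurs in the next $\ell$ steps. By (5), this has probability at most $8\epsilon D$.
- The episode lasts more than $D\ell\ge L$ steps. This has probability at most $2^{-\iota}$.

So $u(s_{\rm init})=O(S^{-2})$, and Lemma 4 gives $w_t=O(1)$ for $t>X_0$. Apply Lemma 2 with $X=O(X_0)$. ∎

## Appendix D Lower Bounds

Unspecified rewards are zero, and unused states terminate at once.

**Proof of Theorem 3.** For the first term, let $s_{\rm init}$ lead uniformly to one of $S-2$ context states. Each action there leads either to $g$ or, with an unknown probability, to a state that pays 1 and terminates. The relevant decisions are made in order of arrival with immediate feedback. This gives $S-2$ independent Bernoulli bandits, each played about $K/(S-2)$ times. The bandit lower bound of Auer et al. (2002) yields $\Omega(\sqrt{SAK})$.

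If $A>H$, this dominates the second term, so assume $A\le H$. Let $d=\min\{S-1,\lfloor H/8\rfloor\}$ and $p=2d/H\le1/4$. Define instances $0,1,\dots,A$ as follows.

- At $s_{\rm init}$, action 1 pays $1/4$ and terminates. Every other action *enters* state $y_1$.
- At $y_i$ with $i<d$, every action moves to $y_{i+1}$ with probability $p$ and otherwise stays.
- At $y_d$, every action pays $p/2$, terminates with probability $4p$, and otherwise stays. The exception is that in instance $a\ge1$, action $a$ terminates with probability $p$.

Here $T_{\max}\le1+d/p\le H$ and $R_{\max}^2\le(p/2)^2\cdot2/p^2\le1$. In instance 0, entering has gap $1/8$. In the other instances, declining has gap $1/4$.

Let $\mathbb P_a$ be the law of the first $n$ rounds in instance $a$. After $i$ steps in the chain, an episode is at $y_d$ with probability at most $\binom i{d-1}p^{d-1}$. Summing over $i<n$ and over episodes, the expected number of steps at $y_d$ is at most $n\binom ndp^{d-1}$. The Bernoulli divergence satisfies $\mathrm{kl}(4p,p)\le9p/(1-p)\le12p$. By the chain rule,
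$$\frac1A\sum_{a=1}^A\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{12n}A\binom ndp^d\le\frac{12n}A\Big(\frac{2en}H\Big)^d.$$

Take $n=\min\{K,\lfloor A^{1/(d+1)}H^{d/(d+1)}/24\rfloor\}$, so that the right side is at most $1/2$. If this gives $n=0$, take $n=1$, for which the divergence is zero.

Let $\phi$ be the fraction of the first $n$ episodes that enter. By Pinsker's and Jensen's inequalities,
$$\mathbb E_0\phi+\frac1A\sum_a\mathbb E_a(1-\phi)\ge\frac12.$$
So some instance has regret at least $n/32$.

If $d=S-1$, this is the claim. Otherwise $d+1\ge H/8$, so $H^{d/(d+1)}\ge H^{1-8/H}\ge H/8$. The claim follows because $A^{1/S}H^{1-1/S}\le H$. ∎

**Proof of Theorem 10.** Let $d=\lfloor S/2\rfloor-1$ and $m=S-d-2$. From $s_{\rm init}$, every episode crosses a chain of $d$ states, advancing with probability $p=2d/H$ per step under any action. It then meets $m$ lock states. At each, one uniformly random correct action advances and all others terminate. The state after the lock pays 1 and terminates. Assumption 1 holds, and $V^\star(s_{\rm init})=1$.

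Let $n=\lfloor H/11\rfloor$ and $I=\lfloor m/(2\log_2H)\rfloor\ge1$. Divide the first $\min\{K,nI\}$ episodes into at most $I$ consecutive batches of size at most $n$. An episode crosses the chain within $n$ steps with probability at most $\binom ndp^d\le2^{-d}\le3H^{-3}$. So with probability at least $0.99$, none of these episodes does.

Condition on crossing times for which this holds, and on the learner's random seed. Both are independent of the lock. Each episode now amounts to one guess of the $m$ correct actions. This guess depends only on the lock outcomes of earlier batches.

Let $\lambda_i$ be the longest correct prefix guessed in the first $i$ batches, with $\lambda_0=0$. Given their outcomes, the correct actions beyond position $\lambda_i+1$ are independent and uniform. Hence $\Pr(\lambda_{i+1}\ge\lambda_i+1+x)\le n2^{-x}$ for $x\ge1$, and
$$\mathbb E(\lambda_{i+1}-\lambda_i)\le\log_2n+3\le\log_2H.$$
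By Markov's inequality, with probability at least $1/2$ none of these episodes opens the lock. The regret is $\Omega(\min\{K,nI\})$. ∎

## Appendix E Auxiliary Lemmas

**Lemma 11.** Let $\bar P$ be the empirical law of the first $n$ transitions from $z$, in either the regular or the scout data. W.h.p. the following hold, with (a) and (b) for all $z$ and all $n\le KL$.

(a) $\mathsf h^2(\bar P,P_z)\le S\iota/n$.

(b) $|(\bar P-P_z)V^\star|\le\max\{c_1\sqrt{\mathbb V(\bar P,V^\star)\iota/n},\,c_2\iota/n\}$.

(c) Every episode has at most $L$ steps.

(d) For every state $s$ and interval $\mathcal I$ of episodes, at most $2|\mathcal I|\rho(s)+\iota$ episodes of $\mathcal I$ visit $s$.

*Proof.* In each data set, successive transitions from $z$ are i.i.d. For a next state with probability $p$ and frequency $\bar p$, Chernoff's bound gives $\Pr(n\,\mathrm{kl}(\bar p,p)>\iota/2)\le2e^{-\iota/2}$. Since $(\sqrt{\bar p}-\sqrt p)^2\le\mathrm{kl}(\bar p,p)$, summing over the $S+1$ next states proves (a).

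Part (b) is the empirical Bernstein inequality (Maurer and Pontil, 2009). For (c), Markov's inequality shows that an open episode survives $2H$ more steps with conditional probability at most $1/2$.

For (d), let $m_k=1$ if episode $k$ has visited $s$. Otherwise let $m_k$ be the largest probability of reaching $s$ from its current state, which is $\rho(s)$ before it opens. Each step changes only one $m_k$ and does not increase it in conditional expectation. So $\prod_{k\in\mathcal I}(1+m_k)$ is a supermartingale. The number $N$ of visiting episodes therefore satisfies $\mathbb E2^N\le e^{|\mathcal I|\rho(s)}$. Apply Markov's inequality and a union bound. ∎

The last lemma is a stopped form of the subadditivity of Hellinger distance (Jayram, 2009).

**Lemma 12.** Let $P'$ and $P''$ be plausible. Fix a policy and a start state. Let $\mathbb P',\mathbb P''$ be the laws of the first $\ell$ steps, and $u',u''$ the corresponding alarm probabilities. Then
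$$\mathsf h^2(\mathbb P',\mathbb P'')\le336\,u'\qquad\text{and}\qquad u''\le674\,u'.$$
This includes $\ell=\infty$ if both kernels have $T_{\max}<\infty$.

*Proof.* By the triangle inequality, $\mathsf h^2(P'_z,P''_z)\le8c(z)$. Work under $\mathbb P'$. Before the first alarm, put
$$\xi_i=\sqrt{P''_{z_i}(s_{i+1})/P'_{z_i}(s_{i+1})}-1.$$
Put $\xi_i=-1$ at the first alarm and $\xi_i=0$ afterwards. Then
$$1-\tfrac12\mathsf h^2(\mathbb P',\mathbb P'')\ge\mathbb E'\prod_i(1+\xi_i).$$

Let $x=\sum\xi_i$ and $y=\sum\xi_i^2$. We claim that $\prod(1+\xi_i)\ge1+x-x^2-5y$. If $y\le1/4$, then every $\xi_i\ge-1/2$, and the product is at least $e^{x-y}\ge1+x-y$. If $y>1/4$, the right side of the claim is negative.

Given the past and $z_i$, with no earlier alarm, $\xi_i$ has mean in $[-5c(z_i),0]$ and second moment at most $9c(z_i)$. Let $\Sigma$ be the sum of $c(z_i)$ up to and including the first alarm. Then $\mathbb E'\Sigma=u'$. The conditional expected remainder of $\Sigma$ is a probability, so $\mathbb E'\Sigma^2\le2u'$.

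It follows that $\mathbb E'x\ge-5u'$ and $\mathbb E'y\le9u'$. Splitting $x$ into its martingale and predictable parts gives $\mathbb E'x^2\le18u'+100u'$. Hence $\mathsf h^2(\mathbb P',\mathbb P'')\le2(5+118+45)u'=336u'$.

Finally, let $f\in[0,1]$ be the alarm probability given the path. Then $u''=\mathbb E''f\le2\mathbb E'f+2\mathsf h^2(\mathbb P',\mathbb P'')\le674u'$. ∎
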